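# Nearly linear smoothed complexity of the Euclidean κ-centrum location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the single-facility Euclidean κ-centrum problem with $m$ facilities in $\mathbb R^n$, arbitrary positive weights and $1\le\kappa<m$. Let the facilities be arbitrary points of the unit ball, each displaced by an independent Gaussian vector of root-mean-square length $\sigma\le1$. We prove that the problem can be solved to relative error $\varepsilon$ in an expected number of $mn\,\sigma^{-O(1)}$ arithmetic operations, up to factors polylogarithmic in $m$, $n$, $1/\sigma$, $1/\varepsilon$ and the ratio of the weights. No relation between $m$ and $n$ is required. The smallest enclosing ball problem is a special case. The main step is an error bound for the dual problem whose constant, with high probability in large dimension, depends on neither $m$ nor $n$. It allows a smooth approximation with a fixed smoothing parameter and multiplier updates to converge linearly.

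*Keywords:* Euclidean κ-centrum problem; Smallest enclosing ball; Smoothed analysis; Error bound; Smoothing function

## 1. Introduction

Let $a_1,\dots,a_m\in\mathbb R^n$ be existing facilities with weights $\omega_1\ge\dots\ge\omega_m>0$, and put $f_i(x)=\omega_i\|x-a_i\|$. The Euclidean κ-centrum problem is

$$V=\min_{x\in\mathbb R^n}\Phi_\kappa(x),\qquad \Phi_\kappa(x)=\sum_{l=1}^{\kappa}f_{[l]}(x),\tag{1}$$

where $f_{[l]}(x)$ is the $l$th largest of the numbers $f_i(x)$. The case $\kappa=m$ is the geometric median. The case $\kappa=1$ with equal weights is the smallest enclosing ball.

Pan and Chen [18] proposed two unconstrained methods for (1), intended for large $n$. Their smoothing method needed fewer than 700 iterations on each of their pseudo-random test problems, with $n$ up to 10,000. They proved convergence but no rate. Their work raises the question whether (1) can be solved to high accuracy at about the cost of reading the data.

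For $\kappa=m$ the answer is positive, by the nearly linear time algorithm of Cohen et al. [10]. For $\kappa<m$ no such result has been published, to our knowledge. The fast enclosing-ball algorithms [3,5,8] have costs polynomial in $1/\varepsilon$. Interior point methods for the cone formulation [1] reach high accuracy but solve dense linear systems. There is a reason for this difficulty. Unit vectors have enclosing radius 1 exactly when their convex hull contains the origin, so (1) contains linear feasibility. For dense linear programs with $m$ constraints and $n$ variables, the bound $\tilde O(mn+n^{2.5})$ of [7] is nearly linear only when $m\ge n^{1.5}$. For the related problem of linear separation in high dimension, deterministic methods need a number of matrix-vector products polynomial in $1/\varepsilon$ [13].

We show that a random perturbation removes this difficulty. As in the smoothed analysis of Spielman and Teng [21], let

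$$a_i=\bar a_i+\frac{\sigma}{\sqrt n}\,g_i,\qquad \|\bar a_i\|\le1,\quad 0<\sigma\le1,\tag{2}$$

where the $\bar a_i$ are arbitrary and the $g_i$ are independent standard Gaussian vectors. Thus $\sigma$ measures the length of the whole displacement. The weights are arbitrary and are not perturbed.

Our main result, Theorem 2, solves (1) under (2), for every $1\le\kappa<m$, in an expected number of $\tilde O(mn\,\sigma^{-C})$ operations. Here $C$ is an absolute constant, and the accuracy enters only polylogarithmically. The bound is nearly linear in the input size whenever $1/\sigma$ is at most polylogarithmic. For the smallest enclosing ball, with the $\bar a_i$ scaled to have enclosing radius at least $1/2$, the cost is $\tilde O(mn/\sigma)$ with high probability in large dimension.

The closest earlier work concerns condition numbers. Dunagan, Spielman and Teng [12] bounded the smoothed condition number of linear programs. Anagnostides and Sandholm [4] obtained linear convergence of gradient methods on perturbed matrix games, with iteration counts polynomial in $m$ and $n$. Rademacher and Shu [19] showed that the polytope condition numbers behind linear convergence of Frank–Wolfe methods are exponentially bad even for Gaussian points. A nearly linear cost requires a constant that does not grow polynomially with $m$ or $n$, and Theorem 1 provides one.

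The proof has three steps.

1. The optimal value is a convex function of the perturbation, and so has limited curvature at a random point. This is a quantitative relative of generic quadratic growth [11] and of isolation arguments [6].
2. Randomly mixing two nearly optimal multiplier vectors shows that their difference is effectively spread over only about $\sqrt n$ coordinates.
3. On such differences the perturbed facilities are well conditioned, although they are linearly dependent when $m>n$.

The algorithm is assembled from known tools: the multiplier method [20], its linear convergence under an error bound [15], and an accelerated finite-sum method [2].

Section 2 constructs the smooth approximation, and Section 3 studies the sensitivity of its optimal value. Section 4 proves the error bound. Section 5 gives the algorithm and its complexity, and Section 6 concludes.

Throughout, $1\le\kappa<m$, $0<\varepsilon<1$, and

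$$L=\ln\frac{8mn\,\omega_1}{\sigma\,\omega_m},\qquad \Gamma=L/\sigma .$$

The letter $C$ denotes absolute constants that may change from line to line. We write $A\lesssim B$ for $A\le\Gamma^CB$. The notation $\tilde O$ hides fixed powers of $L$ and $\ln(2/\varepsilon)$. The norm $\|\cdot\|$ is Euclidean, and $v_S$ is the restriction of $v$ to an index set $S$. We count operations on real numbers, including square roots and random sampling.

## 2. Smooth approximation

Scale the weights so that $\omega_2+\dots+\omega_{\kappa+1}=1$. As in [16,18],

$$\Phi_\kappa(x)=\max_{c\in\mathcal D_0}\sum_ic_i\|x-a_i\|,\qquad \mathcal D_0=\Big\{c:\ 0\le c_i\le\omega_i,\ \sum_i c_i/\omega_i\le\kappa\Big\}.\tag{3}$$

Every $c\in\mathcal D_0$ has $\sum_{i\ge2}c_i\le1$. Fix a saddle point $(x^*,c^*)$ of (3).

We speak of the *ball case* when $\kappa=1$, the weights are equal, and the $\bar a_i$ have enclosing radius at least $1/2$. In that case put $\gamma=1$. In the *general case*, which makes no further assumption, put $\gamma=\sigma$.

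Write $g_i=(g_i'+g_i'')/\sqrt2$ with independent standard Gaussian vectors $g_i',g_i''$, and let $e_i=g_i'/\|g_i'\|$. These unit vectors are used only in the analysis. Until the proof of Theorem 2 we assume $n\ge\Gamma^{C_0}$, where $C_0$ is a sufficiently large constant.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-(mn)^{-4}$ on which:*

(i) *$\|a_i-\bar a_i\|\le2\sigma$, and hence $\|a_i\|\le3$, for all $i$;*

(ii) *$\langle a_i-a_k,e_i\rangle\ge\sigma/2$ for all $i\ne k$;*

(iii) *$\sigma^2\|b\|^2\le16\|\sum_ib_ia_i\|^2+(CL/n)\|b\|_1^2$ for all $b\in\mathbb R^m$.*

**Proof.** Part (i) is Gaussian concentration. For (ii), write

$$\langle a_i-a_k,e_i\rangle=\frac{\sigma}{\sqrt{2n}}\big(\|g_i'\|+\langle g_i'',e_i\rangle\big)+\langle\bar a_i-a_k,e_i\rangle .$$

The vector $e_i$ is uniform on the sphere and independent of $a_k$ and $g_i''$. With the required probability, all these expressions are therefore at least $0.6\sigma-C\sqrt{L/n}\ge\sigma/2$.

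For (iii), let $s=\lfloor n/(CL)\rfloor$. For a fixed unit vector $b$, the sum $\sum b_ia_i$ is Gaussian with covariance $\sigma^2I/n$. Its norm is thus at least $\sigma/2$, except with probability $e^{-\Omega(n)}$. Take $\sigma/(12\sqrt s)$-nets of the unit spheres of all coordinate subspaces of dimension at most $s$. Together they have $e^{O(sL)}$ points. A union bound and (i) give $\|\sum b_ia_i\|\ge\sigma\|b\|/4$ for all $b$ with at most $s$ nonzero entries.

General $b$ is handled by Maurey's sampling argument, as in [17]. Draw $s$ indices independently with probabilities $|b_i|/\|b\|_1$. Let $\hat b$ be the average of the corresponding coordinate vectors, each multiplied by $\|b\|_1\operatorname{sgn}b_i$. Then $\mathbb E\|\hat b\|^2\ge\|b\|^2$ and

$$\mathbb E\Big\|\sum\hat b_ia_i\Big\|^2\le\Big\|\sum b_ia_i\Big\|^2+9\|b\|_1^2/s .$$

Applying the sparse bound to $\hat b$ proves (iii). □

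The optimum may lie very close to one heavy facility, so we use a short list of approximations. A *frame* is a tuple $(j,r,R,\ell)$ of one of the following two kinds.

- The *far frame* is $(1,\ \gamma/1000,\ 12,\ 0)$.
- The *near frames*, used only in the general case, are $(j,\ r,\ 4r,\ \sigma^2/650)$. Here $j\le14/\sigma$, $\omega_j\ge\sigma^2/650$, and $r=2^{-k}\sigma/1000\ge\sigma\omega_m/(8\omega_1)$ for an integer $k\ge1$.

There are $O(\Gamma)$ frames, and the list does not depend on the positions of the facilities. In a given frame we replace the norm by Huber's function

$$h(v)=\min_{t\ge r}\Big(\frac{\|v\|^2}{2t}+\frac t2\Big).\tag{4}$$

It is convex and satisfies $\|v\|\le h(v)\le\max\{\|v\|,r\}$ and $h(v)\le\|v\|+r/2$. Its gradient $v/\max\{\|v\|,r\}$ is $1/r$-Lipschitz. Define

$$X=\{x:\|x-a_j\|\le R\},\qquad \mathcal D=\{c\in\mathcal D_0:\ c_1\le2,\ c_j\ge\ell\},$$

$$\mathcal L(x,c)=\sum_ic_i\,h(a_i-x),\qquad W(c)=\min_{x\in X}\mathcal L(x,c).\tag{5}$$

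Every $c\in\mathcal D$ has $\|c\|_1\le3$. On $\mathcal E$, every point of $X$ is within distance 18 of every facility.

**Lemma 2.** *On $\mathcal E$ we have $\max\{\sigma/4,\gamma/18\}\le V\le6$, $c_1^*\le1$ and $\|c^*\|_1\le2$. Moreover, some frame is* valid, *meaning that the following hold with $d_i=\max\{\|a_i-x^*\|,r\}$ and $y_i^*=(a_i-x^*)/d_i$:*

(i) *$\|x^*-a_j\|\le R/2$, $c^*_j\ge2\ell$, and $\mathcal L(x^*,c)\le V=\mathcal L(x^*,c^*)\le\mathcal L(x,c^*)$ for all $c\in\mathcal D$ and $x\in\mathbb R^n$;*

(ii) *$d_i=\|a_i-x^*\|$ whenever $c_i^*>0$, and $\sum_ic_i^*y_i^*=0$;*

(iii) *$d_i\le6$ and $\langle y_i^*,e_i\rangle\ge\sigma/12$ for all $i$, and $d_i\ge\sigma/1000$ for $i\ne j$.*

**Proof.** By Lemma 1(ii), at most one facility is at distance less than $\sigma/4$ from any given point. Among any $m-1$ facilities there are $\kappa$ with total weight at least 1. Hence $V\ge\sigma/4$ and $w^*:=f_{[\kappa]}(x^*)\ge\sigma\omega_m/4$. Also $V\le\Phi_\kappa(a_1)\le6$. In the ball case, $V\ge\max\{1/2-2\sigma,\sigma/4\}\ge1/18$.

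Call $i$ active if $c_i^*>0$. Since $c^*$ attains the maximum in (3) at $x^*$, active facilities have $f_i(x^*)\ge w^*$, and $f_i(x^*)>w^*$ forces $c_i^*=\omega_i$. Active facilities are thus at distance at least $\sigma\omega_m/(4\omega_1)$ from $x^*$. Stationarity at $x^*$ reads

$$\sum_{i\ \mathrm{active}}c_i^*\frac{a_i-x^*}{\|a_i-x^*\|}=0 .$$

It gives $c_1^*\le\sum_{i\ge2}c_i^*\le1$. It also gives $x^*=\sum p_ia_i$ for a probability vector $p$ supported on the active indices. By Lemma 1,

$$\langle a_i-x^*,e_i\rangle\ge(1-p_i)\sigma/2,\qquad \|a_i-x^*\|\le6(1-p_i).\tag{6}$$

In particular, inactive facilities are at distance at least $\sigma/2$ from $x^*$.

In the ball case, choose the far frame. Active facilities are at distance $V\ge r$, and $h(a_i-x^*)\le V$ for all $i$. Therefore $\mathcal L(x^*,c)\le V$ on $\mathcal D$.

In the general case, choose the far frame if all facilities are at distance at least $\sigma/1000$ from $x^*$. Otherwise let $a_j$ be the unique closer one. It is active. The inner product of the stationarity equation with $e_j$, together with Lemma 1(ii), gives

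$$c_j^*\ge\frac{\sigma}{13}\sum_{i\ne j}c_i^* .$$

From $\sigma/4\le V\le6\sum_{i\ne j}c_i^*+\sigma/500$ we get $\sum_{i\neq j}c_i^*\ge\sigma/25$, and so $c_j^*\ge\sigma^2/325$. For $i<j$ we have $f_i(x^*)>f_j(x^*)\ge w^*$, and hence $c_i^*=\omega_i\ge c_j^*$. The last display now yields $j-1\le13/\sigma$. Choose the near frame with this $j$ and with $r\le\|x^*-a_j\|<2r$.

With either choice in the general case, all facilities are at distance at least $r$ from $x^*$, so $\mathcal L(x^*,c)\le\Phi_\kappa(x^*)=V$. In every case $\mathcal L(x,c^*)\ge\sum c_i^*\|x-a_i\|\ge V$, with equality at $x^*$. This proves (i) and (ii). Part (iii) follows from (6) and the choice of frame. □

The next lemma says that $\mathcal L(\cdot,c)$ has at most one flat direction.

**Lemma 3.** *On $\mathcal E$, let $c\in\mathcal D$ satisfy $\min_{x\in\mathbb R^n}\mathcal L(x,c)\ge\gamma/40$. Let $a_c$ be the $c$-weighted mean of the facilities, and put $M=\sum c_i(a_i-a_c)(a_i-a_c)^T$. Let $u$ be a unit vector and $\Pi=I-uu^T$.*

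(i) *If $u^TMu\ge\lambda_{\max}(M)/2$, then $\mathcal L(\cdot,c)$ is $(\gamma^2/C)$-strongly convex on the intersection of $X$ with any hyperplane orthogonal to $u$.*

(ii) *If $u$ is a leading eigenvector of $M$, then for $x,x'\in X$,*

$$\mathcal L(x',c)\ge\mathcal L(x,c)+\langle\nabla_x\mathcal L(x,c),x'-x\rangle+(\gamma^2/C)\|\Pi(x'-x)\|^2 .$$

**Proof.** We have $\gamma/40\le\mathcal L(a_c,c)\le\sqrt{3\operatorname{tr}M}+3r/2$, so $\operatorname{tr}M\ge\gamma^2/C$. On $X$, the second derivative of $h(a_i-x)$ in a direction $v$ is at least

$$18^{-3}\big(\|v\|^2\|a_i-x\|^2-\langle v,a_i-x\rangle^2\big)$$

wherever it exists. This is a positive semidefinite quadratic form in $a_i-x$. Its $c$-weighted sum is therefore smallest at $x=a_c$, where it equals $18^{-3}(\|v\|^2\operatorname{tr}M-v^TMv)$.

In case (i), a unit vector $v\perp u$ satisfies

$$v^TMv\le\min\{\lambda_{\max},\ \operatorname{tr}M-\lambda_{\max}/2\}\le\tfrac23\operatorname{tr}M .$$

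In case (ii), $(\operatorname{tr}M)I-M\succeq\frac12(\operatorname{tr}M)\Pi$. Integration along segments proves both claims. □

## 3. Sensitivity of the optimal value

We use Hopf's maximal ergodic inequality [14]. If $T$ is a positive linear operator on $L^1$ of a probability space that preserves constants and integrals, then

$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{i<k}T^if>z\Big)\le\frac{\mathbb E|f|}{z}\qquad(z>0).$$

**Lemma 4.** *Let $U:\mathbb R^m\to\mathbb R$ be convex and $\lambda$-Lipschitz in $\|\cdot\|_\infty$. Let $\xi,\eta$ be independent standard Gaussian vectors, and put*

$$Z(\xi)=\sup_{\tau>0}\tau^{-2}\big(\mathbb E_\eta U(\xi+\tau\eta)-U(\xi)\big).$$

*Then $\mathbb P(Z>z)\le C\lambda\sqrt{\ln 2m}/z$ for all $z>0$.*

**Proof.** Let $P_tU(\xi)=\mathbb E_\eta U(e^{-t}\xi+\sqrt{1-e^{-2t}}\,\eta)$ be the Ornstein–Uhlenbeck semigroup. The function $f=(P_tU-U)/t$ has mean zero. Jensen's inequality gives $f\ge-\lambda\|\xi\|_\infty$, so $\mathbb E|f|\le2\lambda\,\mathbb E\|\xi\|_\infty$. Moreover,

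$$\frac1k\sum_{i<k}P_t^{\,i}f=\frac{P_{kt}U-U}{kt}.$$

Apply Hopf's inequality with $T=P_t$, and let $t$ decrease to zero through powers of two. By continuity in time, $Z_0=\sup_{t>0}(P_tU-U)_+/t$ satisfies $\mathbb P(Z_0>z)\le2\lambda\,\mathbb E\|\xi\|_\infty/z$.

For $\tau\le1/2$, choose $t$ with $1-e^{-2t}=\tau^2$. Then $t\le\tau^2$, and $\mathbb E_\eta U(\xi+\tau\eta)$ differs from $P_tU(\xi)$ by at most $\lambda t\|\xi\|_\infty$. For $\tau>1/2$, the quotient defining $Z$ is at most $2\lambda\,\mathbb E\|\eta\|_\infty$. Thus

$$Z\le Z_0+\lambda\|\xi\|_\infty+2\lambda\,\mathbb E\|\eta\|_\infty .$$

Markov's inequality and $\mathbb E\|\xi\|_\infty\le\sqrt{2\ln2m}$ finish the proof. □

Condition on all $g_i'$ and on the components of the $g_i''$ orthogonal to $e_i$. Then

$$a_i=a_i^\circ+\rho\,\xi_ie_i,\qquad \rho=\sigma/\sqrt{2n},$$

where the $a_i^\circ$ are fixed and $\xi$ is standard Gaussian. For each frame, regard $\min_{x\in X}\max_{c\in\mathcal D}\mathcal L(x,c)$ as a function $U(\xi)$. The substitution $x=a_j+v$, $\|v\|\le R$, shows that $U$ is convex and $6\rho$-Lipschitz in $\|\cdot\|_\infty$.

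Let $K$ be the maximum of $Z(\xi)/\rho^2$ over all frames. Lemma 4 and a union bound give

$$\mathbb P(1+K>z)\le\Gamma^C\sqrt n/z\qquad(z>0).\tag{7}$$

In a valid frame, $K$ has the following meaning. Move the facilities to $a_i'=a_i+\tau\eta_ie_i$, with $\eta$ standard Gaussian, and let $V'$ be the new min-max value. Then

$$\mathbb E_\eta V'\le V+K\tau^2\qquad\text{for every }\tau>0.\tag{8}$$

By Jensen's inequality, (8) remains true if some of the $\eta_i$ are set to zero.

## 4. A dimension-free error bound

In this section we work on $\mathcal E$ in a valid frame. Fix $c\in\mathcal D$ and a minimizer $x_c$ of $\mathcal L(\cdot,c)$ over $X$. Put

$$\delta=c-c^*,\qquad \Delta=V-W(c),\qquad \zeta=\sqrt{\Delta/r},$$

$$h_i^*=h(a_i-x^*),\qquad y_i=\nabla h(a_i-x_c),\qquad \bar y=\sum_ic_iy_i .$$

Since $\Delta\le6$ and $r\le10^{-3}$, we have $\Delta\le\min\{\zeta,\zeta^2\}$.

Optimality of $x_c$ gives $\langle\bar y,x_c-x\rangle\ge0$ for $x\in X$. The set $X$ contains the ball of radius $2r$ about $x^*$, so $\langle\bar y,x_c-x^*\rangle\ge2r\|\bar y\|$. Now

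$$\Delta=\big[V-\mathcal L(x^*,c)\big]+\sum_ic_i\big[h_i^*-h(a_i-x_c)-\langle y_i,x_c-x^*\rangle\big]+\langle\bar y,x_c-x^*\rangle .$$

The first bracket is nonnegative. The $i$th bracket in the sum is at least $\frac r2\|y_i-y_i^*\|^2$, because $h$ is convex with a $1/r$-Lipschitz gradient. Using also $\|\bar y\|\le3$, we obtain

$$\Big|\sum_i\delta_ih_i^*\Big|\le\Delta,\qquad \sum_ic_i\|y_i-y_i^*\|^2\le2\zeta^2,\qquad \sum_ic_i\|y_i-y_i^*\|\le3\zeta,\qquad \|\bar y\|\le2\zeta.\tag{9}$$

Define

$$z_i=c_iy_i-c_i^*y_i^*=\delta_iy_i^*+c_i(y_i-y_i^*),\qquad q_i=\langle z_i,e_i\rangle .$$

We have $\sum z_i=\bar y$. By (9) and Lemma 2(iii),

$$\Big\|\sum_i\delta_iy_i^*\Big\|\le5\zeta,\qquad \frac\sigma{12}|\delta_i|\le|q_i|+c_i\|y_i-y_i^*\|.\tag{10}$$

**Lemma 5.** *The following bounds hold.*

(i) $\|\delta\|^2\le C(1+K)\zeta^2/\sigma^2$.

(ii) *For every index set $S$ not containing $j$,*

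$$\|\delta_S\|_1^2\lesssim(1+K)\big(\zeta^2+\|\delta_S\|^2\big).$$

**Proof.** Move the facilities as in (8), and let $\mathcal L'$ and $X'$ denote the new Lagrangian and ball. The affine functions

$$A_i(v)=c_i\big[h(a_i-x_c)+\langle y_i,v-a_i+x_c\rangle\big],\qquad A_i^*(v)=c_i^*\big[h_i^*+\langle y_i^*,v-a_i+x^*\rangle\big]$$

lie below $c_ih$ and $c_i^*h$, respectively. For $x'\in X'$ we have $x'-\tau\eta_je_j\in X$, and hence

$$\begin{aligned}\sum_iA_i(a_i'-x')&\ge V-\Delta+\tau\sum_i\eta_ic_i\langle y_i,e_i\rangle-\tau\eta_j\langle\bar y,e_j\rangle,\\ \sum_iA_i^*(a_i'-x')&=V+\tau\sum_i\eta_ic_i^*\langle y_i^*,e_i\rangle.\end{aligned}\tag{11}$$

(i) The value $V'$ is at least the larger of the two right sides in (11). Their difference is $\tau\langle\eta,q'\rangle-\Delta$, where $q'$ is $q$ with $\langle\bar y,e_j\rangle$ subtracted from its $j$th entry. Taking expectations and using (8) gives

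$$K\tau^2\ge\tau\|q'\|/\sqrt{2\pi}-\Delta\qquad\text{for all }\tau>0 .$$

Thus $\|q'\|^2\le8\pi K\Delta$, and (i) follows from (9) and (10).

(ii) Set $\eta_i=0$ outside $S$, so that $X'=X$. Take $u$ and $\Pi$ from Lemma 3(ii), applied to $c^*$. Let $Q$ be the orthogonal projection of $\mathbb R^S$ onto

$$\Big\{s:\ \sum_{i\in S}s_i\delta_i/\omega_i=0,\quad \sum_{i\in S}s_i\langle z_i,u\rangle=0\Big\}.$$

Put $\tilde\eta_i=\operatorname{sgn}(q_i)\eta_i$, with $\operatorname{sgn}0=1$, and $\vartheta=\sqrt{2\ln24m}$. Let $s=Q\tilde\eta/\vartheta$ if $\|Q\tilde\eta\|_\infty\le\vartheta$, and $s=0$ otherwise. Extend $s$ by zero outside $S$. Then $s$ is an odd function of $\eta$, and the exceptional case has probability at most $1/12$.

The mixed vector

$$c_i^s=\tfrac{1+s_i}2\,c_i+\tfrac{1-s_i}2\,c_i^*$$

belongs to $\mathcal D$, by $|s_i|\le1$ and the first constraint on $s$. The vector $G=\sum s_iz_i$ is orthogonal to $u$, by the second constraint.

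Below, "odd" denotes an integrable odd function of $\eta$ that does not depend on $x'$. Mix the functions $A_i$ and $A_i^*$ with the same coefficients as in $c^s$. By (11), for $x'\in X$,

$$\mathcal L'(x',c^s)\ge V-\frac\Delta2+\text{odd}+\frac\tau2\sum_is_i\eta_iq_i-\frac12\langle G,x'-x^*\rangle.\tag{12}$$

Next let $\bar x=(x'+x^*)/2$. Convexity gives

$$h(a_i'-x')\ge2h(a_i-\bar x)-h(a_i-x^*-\tau\eta_ie_i).$$

Choosing $t=d_i$ in (4) bounds the last value of $h$ by $h_i^*-\tau\eta_i\langle y_i^*,e_i\rangle+\tau^2\eta_i^2/(2d_i)$. Lemma 3(ii) therefore gives, with $\alpha=\gamma^2/C$,

$$\mathcal L'(x',c^*)\ge V+\text{odd}+\alpha\|\Pi(x'-x^*)\|^2-\tau^2\sum_{i\in S}\frac{c_i^*\eta_i^2}{2d_i}.\tag{13}$$

Add (12) and (13). Since $G=\Pi G$, the terms involving $x'$ sum to at least $-\|G\|^2/(16\alpha)$. Take expectations, and use (8) and $d_i\ge\sigma/1000$ on $S$. This gives

$$\frac\tau2\,\mathbb E\sum_is_i\eta_iq_i\le\Big(2K+\frac{1000}\sigma\Big)\tau^2+\frac\Delta2+\frac{\mathbb E\|G\|^2}{16\alpha}.\tag{14}$$

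Let $H^2=\sum_{i\in S}\|z_i\|^2$. Then $\mathbb E\|G\|^2\le H^2$ and $\|q_S\|_\infty\le H$. Also $\mathbb E[(Q\tilde\eta)_i^2\tilde\eta_i^2]\le3$, so the Cauchy–Schwarz inequality on the exceptional event gives

$$\vartheta\,\mathbb E[s_i\tilde\eta_i]\ge Q_{ii}-\sqrt{3/12}=Q_{ii}-\tfrac12 .$$

Since $\sum_{i\in S}(1-Q_{ii})\le2$, it follows that

$$\vartheta\,\mathbb E\sum_is_i\eta_iq_i\ge\tfrac12\|q_S\|_1-2H .$$

Optimizing over $\tau$ in (14) yields $\|q_S\|_1^2\lesssim(1+K)(\Delta+H^2)$. Finally, $H^2\le2\|\delta_S\|^2+8\zeta^2$ by (9). Now (9) and (10) give (ii). □

To state the error bound, define

$$\|v\|_c^2=\sum_i\frac{v_i^2}{1+mc_i}.$$

For $c\in\mathcal D$ we have $\|v\|_c\le\|v\|$, $\|v\|_1^2\le4m\|v\|_c^2$ and $\|c\|_c^2\le3/m$.

**Theorem 1.** *Let $n\ge\Gamma^{C_0}$, let $\mathcal E$ hold, and fix a valid frame. Let $c\in\mathcal D$, and assume $W(c)\ge\gamma/40$ if the frame is far. Then*

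$$\|c-c^*\|_c^2\le\frac\chi r\,\big(V-W(c)\big),\qquad \chi=\begin{cases}C\sigma^{-2}\gamma^{-6}&\text{if }1+K\le n/\Gamma^{C_1},\\ C\sigma^{-2}(1+K)&\text{otherwise,}\end{cases}\tag{15}$$

*where $C_1$ is an absolute constant. The condition $1+K\le n/\Gamma^{C_1}$ fails with probability at most $\Gamma^C/\sqrt n$.*

**Proof.** The second case is Lemma 5(i), and the probability bound is (7). For the first case, put

$$P=\sum_i\frac{c_i}{d_i},\qquad P^*=\sum_i\frac{c_i^*}{d_i},\qquad t=\frac P{P^*}-1,\qquad \beta=\delta-tc^*,\qquad b_i=\frac{\beta_i}{d_i}.$$

Then $\sum b_i=0$ and $|\beta_i|\le6|b_i|$. By Lemma 2(ii) and (10),

$$\Big\|\sum_ib_ia_i\Big\|=\Big\|\sum_i\beta_iy_i^*\Big\|=\Big\|\sum_i\delta_iy_i^*\Big\|\le5\zeta.\tag{16}$$

We first bound $\|b\|_1$. For $N\ge1$, to be chosen, let $S=\{i\ne j:c_i^*\le1/N\}$. Its complement $S^c$ has at most $3N$ elements, so $\|b_{S^c}\|_1\le\sqrt{3N}\|b\|$. From $\sum b_i=0$ and $\delta=\beta+tc^*$ we get

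$$t\sum_S\frac{c_i^*}{d_i}=\sum_S\frac{\delta_i}{d_i}+\sum_{S^c}b_i,\qquad t\sum_{S^c}c_i^*h_i^*=\sum_i\delta_ih_i^*-\sum_S\delta_ih_i^*-\sum_{S^c}\beta_ih_i^* .$$

Since $h_i^*\le d_i\le6$,

$$\frac\sigma4\le V\le36\sum_S\frac{c_i^*}{d_i}+\sum_{S^c}c_i^*h_i^* .$$

Multiply by $|t|$ and insert the two identities. With (9) and Lemma 2(iii), this gives

$$|t|\lesssim\zeta+\|\delta_S\|_1+\sqrt N\|b\|.\tag{17}$$

We also have $\|\delta_S\|^2\le72\|b\|^2+4t^2/N$. Lemma 5(ii) and (17) imply

$$\|\delta_S\|_1^2\lesssim(1+K)\big(\zeta^2+\|b\|^2+\|\delta_S\|_1^2/N\big),$$

with an implied factor independent of $N$. Take $N=\Gamma^C(1+K)$, with $C$ large enough to absorb the last term. Then both $\|\delta_S\|_1^2$ and $t^2$ are $\lesssim(1+K)(\zeta^2+\|b\|^2)$. Since $\|b_S\|_1\le(1000/\sigma)(\|\delta_S\|_1+2|t|)$, we obtain

$$\|b\|_1^2\lesssim(1+K)\big(\zeta^2+\|b\|^2\big).$$

Suppose $1+K\le n/\Gamma^{C_1}$, with $C_1$ sufficiently large. Lemma 1(iii) and (16) give

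$$\sigma^2\|b\|^2\le400\zeta^2+\tfrac12\sigma^2\big(\zeta^2+\|b\|^2\big),$$

so $\|b\|\le C\zeta/\sigma$.

It remains to return to $\delta$. We have $tV=\sum\delta_ih_i^*-\sum\beta_ih_i^*$, and hence $|t|V\le\Delta+36\sqrt m\|b\|$. The identity $\delta=(P^*/P)(tc+\beta)$ now gives

$$\|\delta\|_c\le\frac{P^*}P\Big(|t|\sqrt{3/m}+6\|b\|\Big)\le\frac{P^*}P\cdot\frac{C\zeta}{\sigma\gamma}.$$

In every frame, $P^*\le2/r$. In the far frame, $P\ge\|c\|_1/6\ge W(c)/36\ge\gamma/C$. In a near frame, $P\ge c_j/d_j\ge\ell/(2r)$. In both cases $P^*/P\le C/\gamma^2$, which proves (15). □

## 5. Algorithm based on the error bound

Fix a frame and a guess $\hat\chi\ge1$ for $\chi$, and put $\mu=r/\hat\chi$. For $c\in\mathcal D$ define

$$\Psi_c(x)=\max\Big\{\mathcal L(x,c')-\frac\mu2\|c'-c\|_c^2:\ c'\in\mathcal D,\ c'\ge c/2\Big\}.\tag{18}$$

The restriction $c'\ge c/2$ lets $\Psi_c$ inherit curvature from $\mathcal L(\cdot,c)$.

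For any $x$ and any $c\in\mathcal D$, put $v_i=\nabla h(a_i-x)$ and

$$B(x,c)=\sum_ic_i\langle v_i,a_i-x\rangle-\Big\|\sum_ic_iv_i\Big\|\max_i\|a_i-x\|.\tag{19}$$

For every input we have $B(x,c)\le V$. This follows from (3), because $\|v_i\|\le1$ and (1) has a minimizer in the convex hull of the facilities.

**Algorithm 1.** Let a frame and $\hat\chi\ge1$ be given. Set

$$\varepsilon_1=\Big(\frac{\varepsilon r}{m\hat\chi(2+\omega_1)}\Big)^4,\qquad \nu=\frac{\mu\varepsilon_1^2}{10^6\,m},\qquad k_*=\Big\lceil\log_{8/5}\frac{36}{\varepsilon_1}\Big\rceil .$$

Choose $c^0$ as follows.

- In a near frame, take any $c^0\in\mathcal D$.
- In the far frame of the general case, take $c_i^0=\frac12\min\{\omega_i,1\}$ for $i\le\kappa+1$ and $c_i^0=0$ otherwise.
- In the ball case, put mass $1/2$ on $a_1$ and mass $1/2$ on a facility farthest from $a_1$.

**For** $k=0,1,\dots,k_*$ **do**

1. Find $x^k\in X$ with $\Psi_{c^k}(x^k)\le\min_X\Psi_{c^k}+\nu$.
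2. Let $c^{k+1}$ be the maximizer in (18) for $c=c^k$ and $x=x^k$.

**End**

Accept $x^{k_*}$ if $\Phi_\kappa(x^{k_*})\le(1+\varepsilon)B(x^{k_*},c^{k_*})$.

Step 2 is a separable quadratic problem with box constraints and one linear constraint. It is solved by sorting.

For Step 1 we use [2, Theorem 2.1]. Consider a sum of $N$ convex functions with $\beta$-Lipschitz gradients, plus an $\alpha$-strongly convex term with an explicit proximal map. The expected optimality gap can be reduced by a factor $\theta$ with $O\big(N(1+\sqrt{\beta/\alpha})\ln(1/\theta)\big)$ component gradients and proximal steps.

Up to another logarithmic factor, the same bound holds when the sum itself is $\alpha$-strongly convex on a ball and is minimized over that ball. To see this, add $\frac\alpha2\|x-x^0\|^2$, where $x^0$ is the current point. Comparison with the midpoint of $x^0$ and the optimum shows that the new minimizer halves the gap. One then repeats.

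**Lemma 6.** *On $\mathcal E$, let the frame be valid and $\ln\hat\chi=\tilde O(1)$. Let $c\in\mathcal D$, with $W(c)\ge\gamma/40$ in the far frame. Then Step 1 takes $\tilde O\big(mn\sqrt{\hat\chi/\gamma^3}\big)$ operations and fails with probability at most $(mn)^{-4}/(k_*+1)$.*

**Proof.** Let $I_i\subset[c_i/2,2]$ be the interval given by the box constraints on $c_i'$ in (18), and put

$$\psi_i(z)=\max_{c_i'\in I_i}\Big(c_i'z-\frac{\mu(c_i'-c_i)^2}{2(1+mc_i)}\Big).$$

Up to shifts and an affine term, this is a quadratically smoothed plus function of the kind studied in [9]. Dualizing the remaining linear constraint gives, for $x\in X$,

$$\Psi_c(x)=\min_{0\le w\le20\omega_1}\Big\{\kappa w+\sum_i\psi_i\big(h(a_i-x)-w/\omega_i\big)\Big\}.\tag{20}$$

Larger values of $w$ are unnecessary, since at $w=20\omega_1$ every maximizer is already the left endpoint of $I_i$. Each $\psi_i$ is convex, its derivative lies in $I_i$, and this derivative is $(1+mc_i)/\mu$-Lipschitz. The expression in braces is therefore jointly convex in $(x,w)$. We fix one more scalar $t$ to make it strongly convex in $x$.

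*Far frame.* Here $X$ contains the convex hull of the facilities. Both $\mathcal L(\cdot,c)$ and $\Psi_c$ have global minimizers in that hull. Find $u$ as in Lemma 3(i) by the power method with a random start, at cost $\tilde O(mn)$. Minimize over the slices

$$\{x:\ \langle u,x-a_1\rangle=t,\ \|\Pi(x-a_1)\|\le6\},\qquad |t|\le6 .$$

Their union lies in $X$ and contains the hull. Since $\psi_i'\ge c_i/2$, the expression in (20) is $\frac12\mathcal L(x,c)$ plus a convex function of $x$. It is thus strongly convex on each slice, with $\alpha=\gamma^2/C$.

*Near frame.* Replace $h(a_j-x)$ by $\|a_j-x\|^2/(2t)+t/2$, with $r\le t\le R$. By (4), minimization over $t$ restores the original function on $X$. Joint convexity is preserved. For fixed $t$, the objective is strongly convex on $X$ with $\alpha=\ell/R$. Outside $X$, continue the new term linearly in $\|a_j-x\|$. Its gradient then has norm at most 4 everywhere.

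In both cases $\alpha r\ge\gamma^3/C$. For fixed $(w,t)$, the $i$th summand has an $18(1+mc_i)/\mu$-Lipschitz gradient. Split it into $\lceil1+mc_i\rceil$ equal parts. This gives at most $5m$ summands with $\beta=18/\mu$, so $\beta/\alpha\le C\hat\chi/\gamma^3$. The cited result solves the problem for fixed $(w,t)$ within the stated cost. By Markov's inequality, the failure probability can be made as small as required at logarithmic cost.

Finally, search over $w$ and $t$ by nested trisection, as is done for one variable in [10]. The partial minima are convex and $O(m)$-Lipschitz. If function values are known to within $\nu'$, convexity shows that discarding an outer third raises the minimum by at most $2\nu'$. Hence $\tilde O(1)$ evaluations, each to an accuracy whose logarithm is $\tilde O(1)$ in size, give total error at most $\nu$. □

**Lemma 7.** *On $\mathcal E$, let the frame be valid, $\hat\chi\ge\chi$ and $\ln\hat\chi=\tilde O(1)$. Then Algorithm 1 accepts with probability at least $1-(mn)^{-4}$.*

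**Proof.** In the far frame $W(c^0)\ge\gamma/40$. Indeed, in the general case at most one facility is within $\sigma/4$ of any point, so $W(c^0)\ge\sigma/8$. In the ball case $W(c^0)\ge V/2$.

Put $\Delta_k=V-W(c^k)$, and suppose that Step 1 succeeds. Let $c^+$ maximize $W(c')-\frac\mu2\|c'-c^k\|_{c^k}^2$ over the feasible set of (18). By the minimax theorem, this maximum equals $\min_X\Psi_{c^k}$. The point $(c^k+c^*)/2$ is feasible, so concavity and Theorem 1 give

$$W(c^+)\ge W(c^k)+\frac{\Delta_k}2-\frac{\mu\chi}{8r}\Delta_k\ge W(c^k)+\frac38\Delta_k .$$

Strong concavity in (18) gives $\frac\mu2\|c^{k+1}-c^+\|_{c^k}^2\le\nu$. Since $W$ is 18-Lipschitz in $\|\cdot\|_1$,

$$\Delta_{k+1}\le\frac58\Delta_k+18\sqrt{8m\nu/\mu}\le\frac58\Delta_k+\frac{\varepsilon_1}8 .$$

As $V\ge\gamma/18$, this preserves $W(c^k)\ge\gamma/40$ in the far frame. Thus Lemma 6 applies at every iteration, and all iterations succeed with the stated probability. At the last one, write $x=x^{k_*}$, $c=c^{k_*}$ and $\Delta=\Delta_{k_*}$. Then $\Delta+\nu\le\varepsilon_1$ and $\Psi_c(x)\le V+\nu$.

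We first bound $\Phi_\kappa(x)$. For $c'\in\mathcal D$ and $\theta=\sqrt{\varepsilon_1}$, the point $c+\theta(c'-c)$ is feasible in (18). Using $\mathcal L(x,c)\ge V-\Delta$ and $\|c'-c\|_c^2\le36$, we get

$$\mathcal L(x,c')\le V+(\Delta+\nu)/\theta+18\theta\le V+19\sqrt{\varepsilon_1}.$$

For $c''\in\mathcal D_0$, the point $c^*+(c''-c^*)/(2+\omega_1)$ belongs to $\mathcal D$, because $c_1^*\le1$ and $c_j^*\ge2\ell$. Apply the last bound to this point, and use $\sum c_i^*\|x-a_i\|\ge V$. By (3),

$$\Phi_\kappa(x)\le V+19(2+\omega_1)\sqrt{\varepsilon_1}\le V+\varepsilon r .$$

Next we bound $B(x,c)$. We have $\mathcal L(x,c)-W(c)\le\varepsilon_1$. Smoothness of $h$ and optimality of $x_c$ give $\sum c_i\|v_i-y_i\|^2\le2\varepsilon_1/r$, with $v_i$ as in (19). By (9) and Theorem 1,

$$\varepsilon_2:=\sum_i\|c_iv_i-c_i^*y_i^*\|\le\sum_ic_i\|v_i-y_i\|+3\zeta+\|c-c^*\|_1\le8\sqrt{m\hat\chi\varepsilon_1/r}.$$

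Now $\sum c_i^*y_i^*=0$ and $\sum c_i^*\langle y_i^*,a_i-x\rangle=V$. Hence

$$B(x,c)\ge V-36\varepsilon_2\ge V-3\varepsilon r .$$

Since $V\ge55r$, the acceptance test is passed. □

**Algorithm 2.** For $\hat\chi=1,4,16,\dots$, run Algorithm 1 in every frame, limiting each Step 1 to the operation budget of Lemma 6. Alternate these operations with those of the ellipsoid method for (1). Stop when a point is accepted or the ellipsoid method finishes.

If $\kappa=1$ and the weights are equal, run the versions for the general case and the ball case side by side.

**Theorem 2.** *Let $1\le\kappa<m$. On every input, Algorithm 2 returns a point $x$ with $\Phi_\kappa(x)\le(1+\varepsilon)V$. Under the model (2), with $\sigma$ given to the algorithm, the following hold for all nominal points, all positive weights and all $m,n$. Probabilities refer to the perturbation and to the algorithm's random choices.*

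(i) *The expected number of operations is $\tilde O(mn\,\sigma^{-C})$.*

(ii) *With probability at least $1-(L/\sigma)^C/\sqrt n$, the number of operations is $\tilde O(mn\,\sigma^{-7})$.*

(iii) *If $\kappa=1$, the weights are equal, and the $\bar a_i$ have enclosing radius at least $1/2$, then (ii) holds with $\tilde O(mn/\sigma)$.*

**Proof.** Accepted points are correct by (19). For the ellipsoid method, let $D=\max_i\|a_i-a_1\|$. A minimizer lies within distance $D$ of $a_1$, we have $V\ge\omega_mD/2$, and $\Phi_\kappa$ is $m\omega_1$-Lipschitz. That method therefore reaches relative error $\varepsilon$ in $\tilde O(n^2)$ iterations, and $\tilde O(mn^3+n^4)$ operations, on every input. In particular, only guesses with $\ln\hat\chi=\tilde O(1)$ are ever tried.

If $n<\Gamma^{C_0}$, this already proves (i), and (ii) and (iii) are vacuous for large $C$. So assume $n\ge\Gamma^{C_0}$.

Consider the run in a valid frame with the first guess $\hat\chi\ge\chi$. The probability that $\mathcal E$ fails, or that this run takes place and does not accept, is at most $2(mn)^{-4}$. These outcomes contribute $\tilde O(1)$ to the expected cost. For all other outcomes, Lemmas 6 and 7 bound the cost by

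$$\tilde O\big(J\,mn\sqrt{\chi/\gamma^3}\big),$$

where $J$ is the number of frames. We have $J=\tilde O(1/\sigma)$ in the general case and $J=1$ in the ball case. The first case of (15) gives $\tilde O(mn\,\sigma^{-13/2})$ and $\tilde O(mn/\sigma)$, respectively. This proves (ii) and (iii).

For (i), put $z_0=n/\Gamma^{C_1}$. Integration of the tail bound (7) gives

$$\mathbb E\Big[\sqrt{1+K}\;\mathbf 1_{\{1+K>z_0\}}\Big]\le\frac{2\Gamma^C\sqrt n}{\sqrt{z_0}}=2\Gamma^{C+C_1/2}.$$

Hence $\mathbb E\sqrt\chi\lesssim1$, which proves (i). □

## 6. Conclusions

Under the Gaussian perturbation (2), the weighted Euclidean κ-centrum problem with $\kappa<m$ can be solved to high accuracy in expected time nearly linear in $mn$ and polynomial in $1/\sigma$. The remaining case $\kappa=m$ is covered, without perturbation, by [10]. The underlying reason is that the perturbed dual problem satisfies an error bound whose constant is typically independent of the problem size.

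The exponents of $\sigma$ and of the logarithms have not been optimized, and we report no computational experiments. The theorem concerns Algorithm 2 and gives no rate for the limited-memory BFGS implementations of [18]. Whether the same error bound yields such a rate remains open.
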